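# Asynchrony Has a Price: Spike Counts for Stable Time Encoding of Videos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrate-and-fire pixels can determine a bandlimited video while firing far below the Nyquist rate, because they fire at different times. The criterion of Adam, Scholefield and Vetterli asks for about $JK$ spikes when the video has $J$ spatial and $K$ temporal coefficients. We ask how many spikes make recovery stable, in the maximum norm, for every bounded video.

We consider periodic videos with at least $\log K$ coefficients per spatial axis, and non-leaky pixels on a uniform grid. Suppose that each pixel fires about once in $\tau$ Nyquist intervals, where $\log K\le\tau\le\exp((\log K)^{1/3})$. Suppose also that the firing rates carry independent uniform errors, of width as small as $K^{-1/5}$. Allow order $rJK$ spikes, with $r$ above a constant, and choose the best initial states. With high probability, the worst-case amplification of timing errors then lies between $cK^{c\gamma}$ and $CK^{C\gamma}$, where $\gamma=(r\log^2r)^{-1/3}$. For bounded amplification, order $JK(\log K)^3/(\log\log K)^2$ spikes are necessary and sufficient.

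For identical pixels at any fixed rate below the Nyquist rate, the same count is sufficient, and it is necessary up to a factor of order $\log\log K$. In each lower bound, the obstruction is a faint still image.

## I. Introduction

Buses that leave a depot at staggered times do not always stay staggered. Each meets slightly different traffic, the differences accumulate, and eventually several arrive together after a long gap.

The pixels of an event-based camera are in a similar position. Adam, Scholefield and Vetterli [1] showed that asynchronous firing lets many slow pixels do the work of a few fast ones, so that spatial density can buy temporal resolution. However, the designer only controls how the pixels start. From then on, their firing times are set by the scene.

We study how much this matters when spike times have finite precision. Can the count of about one spike per degree of freedom be upgraded from uniqueness to stability, perhaps at the cost of a constant factor? For the slow arrays specified below, it cannot. A faint still image can steer all pixels in a patch into a common pause, during which a second signal passes almost unnoticed.

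We proceed in two steps. First, we consider slow pixels whose rates have a small random mismatch. We prove matching upper and lower bounds on the trade-off between spike count, recording length and noise amplification. Second, we remove the randomness and prove a bound in terms of pixel density. For identical pixels at a fixed sub-Nyquist rate, this bound is tight up to a factor of order $\log\log K$.

## II. Background

**Definition 1.** A *time encoding machine* (TEM) with rate $\omega>0$, initial phase $\zeta\in[0,1)$ and input $f$ has the phase
$$\varphi(t)=\zeta+\omega\int_0^t(1+f(u))\,du .$$
Its $\ell$-th *spike time*, for $\ell\ge1$, is the time at which $\varphi$ reaches $\ell$.

This is the machine of [1] with bias $1$ and $\omega=1/(2\kappa\delta)$. Lazar and Tóth [2] proved that one machine determines a bandlimited input if it fires above the Nyquist rate. Adam, Scholefield and Vetterli [3] showed that $M$ machines with distinct initial phases and a *common* input handle $M$ times the bandwidth. They also observed numerically that conditioning deteriorates as the phases approach each other.

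Later work considered $I$ machines that observe different known mixtures of $J$ signals, each with $K$ coefficients [4], [5], [1]. Suppose that every $J$ rows of the mixing matrix are independent and that machine $i$ fires $n_i$ times. Then the input is almost surely determined when
$$\sum_{i=1}^I\min(n_i,K)>JK. \tag{1}$$
Video is the main application in [1]. The row condition can fail on oversampled planar grids, but simulations support (1) there too [6]. We will not need that condition.

Other approaches place filters in front of the machines, for video [7] or for shift-invariant signals [8]. We know of no published bound on the spike count needed for uniformly stable recovery in the filter-free setup of [1].

## III. Problem Setup

Let $d\in\{1,2\}$ be the number of spatial dimensions. We measure space and time in Nyquist intervals. We write $\Lambda=\log K$, $\|\cdot\|$ for the maximum norm, and $|u|_{\mathbb T}$ for the distance from $u$ to $\mathbb Z$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $K$ exceeds an absolute constant.

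We make three assumptions.

- **(A1)** $K$ and $W\ge\Lambda$ are odd integers. The space $\mathcal V$ consists of the real trigonometric polynomials $y(x,t)$ with period $W$ in each of $x_1,\dots,x_d$, period $K$ in $t$, and angular frequencies in $(-\pi,\pi)$ in each variable. Its dimension is $JK$, where $J=W^d$. A *scene* is a $y\in\mathcal V$ with $\|y\|\le1/2$.
- **(A2)** One TEM observes $y(x^{(i)},\cdot)$ at each point $x^{(i)}$ of $R^{-1}\mathbb Z^d$ modulo $W$, where $R$ is a positive integer. The pixel density is $\rho=R^d$.
- **(A3)** The rates $\omega_i$ and initial phases $\zeta_i$ are known, and $\omega_i\in[1/\tau,2/\tau]$ for some $1\le\tau\le\sqrt K$.

We call $r=\rho/\tau$ the *redundancy*. Every scene produces between $rJK/4$ and $4rJK$ spikes during $[0,K]$.

Two kinds of arrays will be of particular interest.

- **(A3.a)** *Mismatched machines.* The $\omega_i$ are independent. Each is uniform on a prescribed subinterval of $[1/\tau,2/\tau]$, and these subintervals have a common length $\sigma\ge K^{-1/5}$.
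- **(A3.b)** *Identical machines.* All $\omega_i$ equal $1/\tau$, and $\tau>1$.

**Definition 2.** For scenes $y,y'$, let $\Delta(y,y')$ be the largest value of $|t^{(i)}_\ell(y)-t^{(i)}_\ell(y')|$, over all $i,\ell$ for which at least one of these two spike times lies in $[0,K]$. The *noise gain* of the array is
$$G=\sup_{y\ne y'}\frac{\|y-y'\|}{\Delta(y,y')}.$$

Thus $G$ is the Lipschitz constant of the map from spike times back to scenes. It does not depend on a reconstruction algorithm.

## IV. Mismatched Machines: Spike Count and Noise Gain

### A. Conditions for stable reconstruction

Put
$$\gamma(r)=(r\log^d r)^{-1/(d+1)},\qquad r^*=\frac{(\log K)^{d+1}}{(\log\log K)^d}.$$

**Theorem 1.** *There is an absolute constant $r_0$ with the following property. Assume (A1)–(A3), $r\ge r_0$ and $\Lambda\le\tau\le\exp(\Lambda^{1/3})$.*

*(a) For every choice of rates, there are initial phases such that $G\le CK^{C\gamma(r)}$.*

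*(b) Under (A3.a), with probability at least $1-K^{-1/25}$, every choice of initial phases gives $G\ge cK^{c\gamma(r)}$.*

*If $r<r_0$, part (b) holds with $\gamma(r_0)$ in place of $\gamma(r)$.*

In (b), the designer may choose the phases after measuring the rates exactly. If we only ask for bounded gain, the machines may also fire more often.

**Corollary 2.** *Assume (A1)–(A3).*

*(a) If $r\ge Cr^*$, then for every choice of rates there are initial phases with $G\le C$.*

*(b) For every $G_1$ there are $c_1,\tau_1,K_1>0$ with the following property. Assume (A3.a), $K\ge K_1$, $\tau_1\le\tau\le\exp(\Lambda^{1/3})$ and $r\le c_1r^*$. With probability at least $1-K^{-1/25}$, every choice of initial phases gives $G>G_1$.*

The proofs are in Appendices A and B.

### B. Intuition

A machine responds to the integral of the scene, which can reach order $K$. On a small patch, a bandlimited image of that amplitude has order $(\Lambda/\log\Lambda)^d$ significant Taylor coefficients, with order $\Lambda$ bits each. The scene therefore has order $r^*$ bits with which to act on the patch. Removing the order $r$ spikes from a unit box of space-time costs order $r$ bits, so the balance is at $r\approx r^*$.

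This count is in the spirit of Kolmogorov and Tikhomirov [9]. Our upper bound combines it with a covering argument, as in random sampling [10], and with Yomdin's discrete Remez inequality [11]. The lower bound has to show that the scene can use these bits against *every* initialization. It relies on superoscillation [12], a second-moment estimate, and repeated doubling by translates, an idea from Rogers' work on lattice coverings [13].

### C. Interpretation

For the arrays of Theorem 1(b), the results have three consequences.

1. With order $JK$ spikes, the noise gain is a power of the recording length. Spreading the same spikes over more and slower pixels, within the stated range, does not help.
2. Bounded gain for video costs order $(\log K)^3/(\log\log K)^2$ spikes per degree of freedom. In comparison, a frame camera that oversamples each axis by two takes $8JK$ samples and amplifies sample errors by a bounded factor.
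3. Discarding a null set of scenes does not remove the obstruction. The proof produces a closed box with no spikes, and this property persists under small changes of the scene.

These worst-case statements are consistent with the almost sure uniqueness in (1).

## V. Arbitrary Machines: Pixel Density and Noise Gain

### A. A bound without randomness

One might hope to escape Theorem 1 by tuning the rates exactly, for example by making them equal. The next result applies to every tuning.

**Theorem 3.** *Assume (A1)–(A3), and put*
$$\Theta=\frac{\log K}{\rho^{1/(d+1)}\log(2\rho)}.$$
*For all rates and all initial phases,*
$$G\ge c\exp\big(c\min\{\tau,\Theta\}\big).$$
*Under (A3.b), for all initial phases,*
$$G\ge\frac c\tau\exp\big(c(1-1/\tau)\Theta\big).$$

The proof, in Appendix C, sets the phases in a patch one at a time, using polynomials that peak at a single pixel. Peak polynomials of the relevant degrees are due to Borwein, Erdélyi and Kós [14] on a line and to Kós, Ligeti and Sziklai [15] in the plane; see also [16]. We need a whole family of them whose *accumulated* effect on each earlier pixel is exponentially small. We obtain it by ordering the pixels along translates of a convex polygon of Jarník's type [17].

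### B. Consequences

Fix $\tau>1$, however close to $1$, and take identical machines. At any fixed pixel density, the gain grows at least as a power of $K$.

Keeping the gain below a fixed value forces $\Theta$ to be bounded. Hence $r\ge c'r^*/\log\log K$, where $c'>0$ depends on $\tau$ and on that value. Corollary 2(a) shows that $r\ge Cr^*$ suffices for bounded gain.

## VI. Conclusion

Asynchrony lets slow pixels determine a video, but the scene can undo the staggering that makes recovery stable. For slow, slightly mismatched pixels we determined the order of the resulting cost. For identical pixels at a fixed sub-Nyquist rate we determined it up to a factor of order $\log\log K$.

Closing that gap remains open. The results are asymptotic, and our constants are large. They do not address typical scenes, irregular pixel layouts, or machines with leak or coupling.

## Appendix A: Hidden Signals and Still Images

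In the appendices, $L\ge1$ is a box size and $s=\Lambda/L$. We always require $s\ge s_0$, where $s_0$ is a sufficiently large absolute constant. We use Bernstein's inequality: a partial derivative increases the norm of an element of $\mathcal V$ by a factor of at most $\pi$. Every phase $\varphi_i$ increases at speed at most $3/\tau$.

For scenes $y,y'$, let $Z(x,t)=\int_0^t(y'-y)(x,u)\,du$. If $t$ and $t'$ are corresponding spike times of machine $i$ for $y$ and $y'$, then $Z(x^{(i)},t)=\int_{t'}^t(1+y'(x^{(i)},u))\,du$. Hence
$$\tfrac12|t-t'|\le|Z(x^{(i)},t)|\le\tfrac32|t-t'|. \tag{2}$$

**Lemma 1.** *Let $y$ be a scene with $\|y\|\le1/4$.*

*(a) Let $B\in\mathcal V$ satisfy $\|B\|\le1$. If $|B|\le\eta$ at time $0$ and at all spikes of $y$ during $[0,K+1]$, then $G\ge\|\partial_tB\|/(4\eta)$. In particular, every array has $G\ge1/4$.*

*(b) Let $L$ be even and $t_0\in[K/2,2K/3]$. If $y$ has no spike in $[-L,L]^d\times[t_0-L,t_0+L]$, then $G\ge2^L/(8L)$.*

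*Proof.* (a) Let $\varepsilon=1/(4\pi)$. Then $y'=y+\varepsilon\partial_tB$ is a scene, and $Z=\varepsilon(B(x,t)-B(x,0))$. By (2), every spike moves by less than $1$. Thus only spikes of $y$ in $[0,K+1]$ enter $\Delta$, and $\Delta\le4\varepsilon\eta$. For the last claim, take $\eta=1$ and $B=\sin\mu t\in\mathcal V$ with $\mu\ge1$.

(b) For a period $T$, put $q=\lceil T/L\rceil$ and
$$D_T(u)=\frac{\sin(\pi qu/T)}{q\sin(\pi u/T)}.$$
We have $|D_T|\le D_T(0)=1$, and $|D_T|\le1/2$ at distance at least $L$ from $T\mathbb Z$. For even $k>0$, the function $D_T^k$ has period $T$ and frequencies of modulus less than $\pi k/L$.

Apply (a) to $B=D_K(t-t_0)^L\prod_jD_W(x_j)^L$, with $\eta=2^{-L}$. This function falls from $1$ to at most $1/2$ within time $L$, so $\|\partial_tB\|\ge1/(2L)$. ∎

Call a real algebraic polynomial $P(x)$ *admissible* if $|P|\le K^{3/5}$ on $[-L,L]^d$ and its degree in each variable is at most
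$$m_0=\frac{\Lambda}{40d\log s}.$$

**Lemma 2.** *For every admissible $P$ and every $t_0\in[K/2,2K/3]$, there is a time-independent scene $y$ with $\|y\|\le2K^{-1/3}$ such that*
$$\big|\varphi_i(t_0)-\zeta_i-\omega_it_0-\omega_iP(x^{(i)})\big|\le2/K\qquad\text{whenever }x^{(i)}\in[-L,L]^d .$$

*Proof.* Let $m=\lceil4\Lambda/\log s\rceil$. Since $W\ge2\pi m$, there is a multiple $\nu$ of $2\pi/W$ in $[1/m,2/m]$. On the complex unit polydisc, define
$$\Psi(w)=P(\nu^{-1}\arcsin w_1,\dots,\nu^{-1}\arcsin w_d).$$
A univariate polynomial of degree $k$ that is bounded by $1$ on $[-L,L]$ is bounded by $(1+2|z|/L)^k$ at $z\in\mathbb C$ (the Bernstein–Walsh inequality). Since $|\arcsin w_j|\le\pi/2$ and $1+\pi m/L\le s$, we get
$$|\Psi|\le K^{3/5}s^{dm_0}=K^{5/8}.$$
By Cauchy's estimate, each homogeneous part $\Psi_k$ obeys the same bound.

Set $g(x)=\sum_{k<m}\Psi_k(\sin\nu x_1,\dots,\sin\nu x_d)$. Its frequencies have modulus at most $2$, so $g\in\mathcal V$. Moreover, $\|g\|\le mK^{5/8}\le K^{2/3}$. On $[-L,L]^d$ we have $|\nu x_j|\le s^{-1/2}$, and therefore
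$$|g-P|\le2K^{5/8}s^{-m/2}\le1/K.$$
Take $y=g/t_0$, for which $\varphi_i(t_0)=\zeta_i+\omega_it_0+\omega_ig(x^{(i)})$. ∎

## Appendix B: Mismatched Machines – Proof of Theorem 1 and Corollary 2

We use two known facts about a nonzero real polynomial $P$ of total degree at most $k$ on $[0,1]^D$, where $D=d+1$.

- For measurable $E\subset[0,1]^D$ of positive measure, $\max_{[0,1]^D}|P|\le(4D/|E|)^k\sup_E|P|$ [18].
- The points of the cube within distance $\varepsilon$ of the real zero set of $P$ have volume at most $Ck\varepsilon$ [19, Theorem 1.1].

They give the following form of Yomdin's inequality [11].

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Divide a cube into $n^D$ equal cells, where $n\ge C_0k$. Let $P$ have total degree at most $k$, and let $\eta>0$. If at least half of the cells contain a point where $|P|\le\eta$, then $|P|\le2\eta(16D)^k$ on the cube.*

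*Proof.* Rescale to the unit cube. The cells that meet $\{P^2=4\eta^2\}$ have total volume at most $Ck/n\le1/4$. Any other cell containing a point with $|P|\le\eta$ lies in $\{|P|<2\eta\}$. This set therefore has measure at least $1/4$, and the first fact applies. ∎

Put $\Phi(s)=s^{d+1}/\log^ds$, which is increasing for $s\ge s_0$. The next two lemmas show that $r\approx\Phi(s)$ is the threshold for boxes of size $L$.

**Lemma 4.** *If $L\le\tau$ and $r\ge C\Phi(s)$, then for every choice of rates there are initial phases with $G\le e^{CL}$.*

*Proof.* Let $k=\lceil64e\pi D^2L\rceil$ and $n=\lceil C_0k\rceil$. Choose $b\in[L/8,L/4]$ such that $W/b$ is an integer, and tile a spatial period by half-open blocks of side $b$. The number $a=b/n$ lies between two positive absolute constants. Since $R^d\ge r$, the hypothesis gives $aR\ge1$.

We claim that the phases in each block $\mathcal B$ can be chosen so that the following holds.

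> For every scene and every $t_*\in[0,K-b]$, at least half of the $n^D$ cells of $\mathcal B\times[t_*,t_*+b]$ contain a spike.

Different blocks share no machines, so we may treat them separately.

*Step 1: a finite family of approximations.* Put
$$Y_j(x)=\int_0^{t_*+ja}(1+y(x,u))\,du.$$
Then $\|Y_j\|\le2K$ and $a/2\le Y_{j+1}-Y_j\le3a/2$. Let $m=\lceil4\Lambda/\log s\rceil$, and let $\hat Y_j$ be the Taylor polynomial of $Y_j$ of total degree less than $m$ at the center of $\mathcal B$. On $\mathcal B$,
$$|Y_j-\hat Y_j|\le2K(e\pi dL/m)^m\le2Ks^{-m/2}\le a/16.$$

These polynomials lie in a space of dimension at most $m^d$, which we equip with the maximum norm on $\mathcal B$. In this space, a ball of radius $A$ has an $(a/16)$-net of size at most $(1+32A/a)^{m^d}$.

Approximate $\hat Y_0$ by an element $P_0$ of such a net for the ball of radius $3K$ about zero. Once $P_j$ is within $a/16$ of $\hat Y_j$, the polynomial $\hat Y_{j+1}$ is within $2a$ of $P_j$. We can therefore choose $P_{j+1}$ from a net of size at most $65^{m^d}$.

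This gives a family $\mathcal F$ of sequences $(P_0,\dots,P_{n-1})$ with
$$\log|\mathcal F|\le Cm^d(\Lambda+n)\le CL^D\Phi(s).$$
For every $(y,t_*)$, some member satisfies $|P_j-Y_j|\le a/8$ on $\mathcal B$ for all $j$. Discard the members that approximate no pair $(y,t_*)$ in this sense.

*Step 2: random phases.* Choose the $\zeta_i$ independently and uniformly. For a fixed member of $\mathcal F$, let $E_{ij}$ be the event that
$$\zeta_i+\omega_i(P_j(x^{(i)})+u)\in\mathbb Z\quad\text{for some }u\in(a/8,3a/8).$$
Its probability is at least $a/(4\tau)$. For every pair $(y,t_*)$ that the sequence approximates, $E_{ij}$ forces machine $i$ to fire strictly between $t_*+ja$ and $t_*+(j+1)a$. A machine fires at most once in time $b$, because $3b/\tau<1$. Hence, for fixed $i$, the events $E_{ij}$ are disjoint.

Each spatial cell contains at least $(aR/2)^d$ machines. Fix a set of at least $n^D/2$ space-time cells. By disjointness and independence, the probability that none of its events occurs is at most
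$$\exp\Big(-\frac{n^D}{2}\Big(\frac{aR}2\Big)^d\frac a{4\tau}\Big)\le\exp(-crL^D).$$
There are at most $2^{n^D}|\mathcal F|\le\exp(CL^D\Phi(s))$ choices of a set and a sequence. A union bound proves the claim when $r/\Phi(s)$ is large enough.

*Step 3: stability.* Let $z=y'-y\ne0$, and let $A$ be the maximum of $|Z|$ over all $x$ and $0\le t\le K$. Integrate $z$ from a maximum point of $|z|$ over a time interval of length $1/\pi$ inside $[0,K]$. Bernstein's inequality gives $\|z\|/(2\pi)\le2A$. Consequently, every partial derivative of $Z$ of order $k$ is bounded by $4\pi^kA$ for $0\le t\le K$.

Choose a cube as in the claim whose closure contains a point where $|Z|=A$. On this cube, $Z$ differs from a Taylor polynomial of degree less than $k$ by at most
$$4A(e\pi DL/k)^k\le4A(64D)^{-k}=:\varepsilon.$$
By (2) and Lemma 3,
$$A-\varepsilon\le2(16D)^k\big(\tfrac32\Delta+\varepsilon\big).$$
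The terms involving $\varepsilon$ total at most $A/2$. Therefore $\|z\|\le4\pi A\le24\pi(16D)^k\Delta$. ∎

**Lemma 5.** *Assume (A3.a). Let $L$ be even, $16L\le\tau\le\exp(\Lambda^{1/3})$ and $r\le c\Phi(s)$. With probability at least $1-K^{-1/25}$, every choice of initial phases gives $G\ge2^L/(8L)$.*

*Proof.* We consider only the $n=(2LR+1)^d$ machines in $[-L,L]^d$. The hypotheses give $n\le(3L)^dr\tau\le\exp(2\Lambda^{1/3})$. Put $p=8L/\tau\le1/2$.

Call $\phi\in(\mathbb R/\mathbb Z)^n$ *good* for $\omega$ if some admissible $P$ satisfies
$$|\phi_i+\omega_iP(x^{(i)})|_{\mathbb T}>p/2\quad\text{for all }i. \tag{3}$$
Let $\mathcal C(\omega)$ be the set of vectors that are not good. We first show that this set is small. We then show that every initialization can be moved close to a good vector by waiting.

*Step 1: a random admissible polynomial.* Let $m=\lfloor m_0\rfloor\ge m_0/2$ and $q=\lceil(2LR+1)/m\rceil$. Split the machines into $q^d$ classes according to $Rx^{(i)}$ modulo $q$. Each class is a product grid with at most $m$ points per axis and spacing at least $2L/m$.

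Let $P_i$ be the tensor-product Lagrange polynomial that equals $1$ at $x^{(i)}$ and vanishes on the rest of its class. A univariate factor with $a$ nodes on one side and $b$ on the other is bounded on $[-L,L]$ by $m^{a+b}/(a!\,b!)\le e^{2m}$. It follows that
$$P=\sum_i\xi_iP_i,\qquad \xi_i\text{ independent and uniform on }[-\sqrt K,\sqrt K],$$
is always admissible. Conditionally on the coefficients outside a class, the values of $P$ on that class are independent and uniform on intervals of length $2\sqrt K$.

*Step 2: most vectors are good.* Let $X(\phi)$ be $(1-p)^{-n}$ times the probability that this random $P$ satisfies (3). Then $\int X=1$, and $X=0$ on $\mathcal C(\omega)$. For an independent copy $P'$ of $P$,
$$\int X^2=\mathbb E_{P,P'}\prod_i\Big(1+\psi\big(\omega_i(P-P')(x^{(i)})\big)\Big),\qquad \psi(u)=\frac{(p-|u|_{\mathbb T})_+-p^2}{(1-p)^2}.$$
The factors are nonnegative. The function $\psi$ has period $1$, mean zero and modulus at most $2p$. Averaging over $\omega_i$ therefore bounds the $i$-th factor by $1+2p\chi_i$, where
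$$\chi_i=\min\Big\{1,\frac1{\sigma|(P-P')(x^{(i)})|}\Big\}.$$

Condition on $P'$ and on the coefficients of $P$ outside one class. The $\chi_i$ in that class are then independent, with means at most
$$\frac{1+\log(\sigma\sqrt K)}{\sigma\sqrt K}\le K^{-1/4}.$$

Let $\lambda=2pq^d$. If $q=1$, then $\lambda\le1$. Otherwise $q\le6LR/m$, so $\lambda\le CrL^{d+1}/m^d\le C\Lambda r/\Phi(s)$. In both cases $\lambda\le\Lambda/10$, provided the constant in the hypothesis is small enough.

Apply Hölder's inequality over the $q^d$ classes, and use $e^{\lambda\chi}\le1+\lambda e^\lambda\chi$ for $0\le\chi\le1$. We obtain
$$\mathbb E_\omega\int X^2\le\prod_{\text{classes }S}\Big(\mathbb E\,e^{\lambda\sum_{i\in S}\chi_i}\Big)^{1/q^d}\le\exp\big(2pn\,e^\lambda K^{-1/4}\big)\le1+K^{-1/8}.$$
Since $|\mathcal C(\omega)|\le\int(X-1)^2$, it follows that
$$\mathbb E\,|\mathcal C(\omega)|\le K^{-1/8}. \tag{4}$$

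*Step 3: waiting gives independent translations.* Let $j=\lceil\Lambda^{2/5}\rceil$, $M=2^j$ and $N=\lceil K^{2/3}\rceil$. Then
$$M\ge nj,\qquad M\ge(2j+2)\tau,\qquad M^j=K^{o(1)}.$$
Write $\omega_i=\alpha_i+\sigma(H_i+U_i)/N$, where $\alpha_i$ is fixed and $H_i$, $U_i$ are independent and uniform on $\{0,\dots,N-1\}$ and $[0,1)$, respectively. Define $\tilde\omega_i$ by replacing $U_i$ with an independent copy. Then $\tilde\omega$ has the same law as $\omega$ and is independent of $(U_i)$. Also $|\tilde\omega_i-\omega_i|\le1/N$.

For $1\le k\le j$, put $T_k=NM^{k-1}/\sigma$. These times satisfy $\sum_kT_k\le K^{13/15+o(1)}\le K/6$. Let $u_{ik}$ be the $k$-th base-$M$ digit of $U_i$, and define $v_k\in(\mathbb Z/M\mathbb Z)^n$ by
$$v_{ki}=\lfloor MT_k\alpha_i\rfloor+u_{ik}.$$
The vectors $v_k$ are uniform, and are independent of each other and of $\tilde\omega$. Since $M^{k-1}H_i$ is an integer,
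$$|T_k\omega_i-v_{ki}/M|_{\mathbb T}\le2/M. \tag{5}$$

Let $\mathcal C_0$ consist of those $w\in(\mathbb Z/M\mathbb Z)^n$ whose whole cell $(w+[0,1)^n)/M$ lies in $\mathcal C(\tilde\omega)$. Put $\mathcal C_k=\mathcal C_{k-1}\cap(\mathcal C_{k-1}-v_k)$, and let $\delta_k$ be the density of $\mathcal C_k$. Given $\tilde\omega,v_1,\dots,v_{k-1}$, the expectation of $\delta_k$ is $\delta_{k-1}^2$.

Set $A=K^{1/20}$. By (4) and Markov's inequality, with probability at least $1-(j+1)/A\ge1-K^{-1/25}$ we have $\delta_0\le AK^{-1/8}$ and $\delta_k\le A\delta_{k-1}^2$ for all $k$. On this event,
$$\delta_j\le(A\delta_0)^{2^j}\le K^{-M/40}<M^{-n},$$
so $\mathcal C_j$ is empty.

*Step 4: every initialization can be silenced.* Work on this event, and fix any $\zeta$. Let $w$ index the cell containing $\zeta+K\omega/2$. Since $w\notin\mathcal C_j$, there is a set $E\subset\{1,\dots,j\}$ such that the cell indexed by $w+\sum_{k\in E}v_k$ contains a vector $\phi$ that is good for $\tilde\omega$. Let $P$ be the corresponding polynomial, and put $t_0=K/2+\sum_{k\in E}T_k$. By (5),
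$$|\zeta_i+\omega_it_0-\phi_i|_{\mathbb T}\le(2j+1)/M.$$
The scene given by Lemma 2 therefore satisfies
$$|\varphi_i(t_0)|_{\mathbb T}>\frac{4L}\tau-\frac{2j+1}M-\frac{K^{3/5}}N-\frac2K\ge\frac{3L}\tau.$$
None of the $n$ machines fires within time $L$ of $t_0$, and Lemma 1(b) applies. ∎

*Proof of Theorem 1.* For fixed $\alpha>0$, we have $\Phi(\alpha/\gamma(r))/r\to\alpha^{d+1}(d+1)^d$ as $r\to\infty$. We can thus choose constants $\alpha_-,\alpha_+$ and $r_0$ such that, for $r\ge r_0$, the numbers $s_\pm=\alpha_\pm/\gamma(r)$ are at least $s_0$ and satisfy
$$C\Phi(s_-)\le r\le c\Phi(s_+),$$
with the constants of Lemmas 4 and 5.

For (a), apply Lemma 4 with $L=\max\{1,\Lambda/s_-\}$. For (b), let $L$ be the largest even integer not exceeding $\Lambda/s_+$, so that $16L\le\Lambda\le\tau$. Apply Lemma 5 if $L\ge2$, and use $G\ge1/4$ otherwise. If $r<r_0$, the same argument works with the value of $s_+$ belonging to $r_0$. ∎

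*Proof of Corollary 2.* For (a), take $L=1$ in Lemma 4. For (b), fix an even $L$ with $2^L/(8L)>G_1$, and put $\tau_1=16L$. Lemma 5 applies for small $c_1$ and large $K$, because $\Phi(\Lambda/L)\ge r^*/L^{d+1}$. ∎

## Appendix C: Arbitrary Machines – Proof of Theorem 3

**Lemma 6.** *Let $L$ be a positive integer and $N=2LR$. There is an ordering of $\{0,\dots,N\}^d$, and a polynomial $P_p$ for each of its points $p$, such that*
$$P_p(p)=1,\qquad\sum_{p\text{ after }v}|P_p(v)|\le100^{-L}\quad\text{for every grid point }v.$$
*Each $P_p$ has degree at most $CL\rho^{1/(d+1)}$ and is bounded on $[0,N]^d$ by $\exp(CL\rho^{1/(d+1)})$.*

*Proof.* For an integer $U\ge L$, let $h=\lceil3\sqrt{U/L}\rceil$. With $T_h$ the Chebyshev polynomial of degree $h$, put
$$F(u)=\frac{U\,(1-T_h(1-2u/U))}{2h^2u},\qquad f(u)=F(u)^{6L}\prod_{j=1}^L\Big(1-\frac uj\Big).$$
Then $F$ is a polynomial, $F(0)=1$, and $0\le F(u)\le L/(9u)$ on $(0,U]$. Hence $f(0)=1$, $f$ vanishes at $1,\dots,L$, and
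$$|f(u)|\le\Big(\frac L{9u}\Big)^{6L}\Big(\frac{eu}L\Big)^L\qquad(L<u\le U). \tag{6}$$
The degree of $f$ is at most $CLh$. On $[-U,U]$ we have $|F|\le C^h$ by the mean value theorem, so $|f|\le e^{CLh}$ there.

*One spatial dimension.* Take $U=N$, order the points decreasingly, and set $P_p(v)=f(v-p)$. Then $h\le C\sqrt R$, and summing (6) proves the lemma.

*Two spatial dimensions.* Let $Q=\lceil CR^{1/3}\rceil$. List in increasing order the reduced fractions $a_k/q_k\in(0,1]$ with $Q/2<q_k\le Q$. There are at least $cQ^2$ of them. Starting at $0$, lay out consecutive half-open intervals $I_k$ of lengths $Lq_k$. They cover $[0,N]$ if the constant in $Q$ is large enough.

Let $\Gamma$ be a continuous function with slope $a_k/q_k$ on $I_k$; it is convex. Order the grid points $v$ by decreasing $v_2-\Gamma(v_1)$, breaking ties arbitrarily. Take $U=2QN$, so that $h\le C\rho^{1/3}$. For $p$ with $p_1\in I_k$, define
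$$u=q_k(v_2-p_2)-a_k(v_1-p_1),\qquad w=\frac{v_1-p_1}{q_k},\qquad P_p(v)=f(u)\prod_{j=1}^L\Big(1-\frac{w^2}{j^2}\Big).$$
Then $P_p(p)=1$. On $[0,N]^2$ we have $|u|,|w|\le U$, so the last product has modulus at most $(eU/L)^{2L}\le e^{CLh}$. This gives the stated bounds on degree and size.

Suppose that $v$ precedes $p$ and that $v_1\in I_{k'}$. Then $u$ is an integer, and
$$u\ge q_k\int_{p_1}^{v_1}\Big(\Gamma'-\frac{a_k}{q_k}\Big)\ge L\max\{|k-k'|-1,0\}. \tag{7}$$
The first inequality comes from the ordering. The second holds because each intervening interval $I_l$ contributes $L|a_lq_k-a_kq_l|\ge L$. There are three cases.

- If $u=0$, the integral vanishes, so $v_1$ lies in the closure of $I_k$. Coprimality shows that $w$ is an integer, and $0<|w|\le L$. Hence $P_p(v)=0$.
- If $1\le u\le L$, then $f(u)=0$.
- If $u>L$, then (7) gives $|v_1-p_1|\le Q(u+2L)$, so $|w|\le6u$. By (6) and $36e^3<729$,
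$$|P_p(v)|\le|f(u)|\,(6eu/L)^{2L}\le729^{-L}(L/u)^3.$$

Now fix $v$ and $u>L$. By (7), at most $2u/L+3$ indices $k$ are possible. For each of them, $p_1$ lies in one residue class modulo $q_k$ inside $I_k$, and it determines $p_2$. So at most $2u+3L\le5u$ later points $p$ give this value of $u$. The sum in the lemma is therefore at most
$$729^{-L}\sum_{u>L}5u(L/u)^3\le5L^2\,729^{-L}\le100^{-L}.\qquad∎$$

*Proof of Theorem 3.* Let $L\ge2$ be even with $L\le c_0\Theta$, where $c_0$ is a small absolute constant. Then $s\ge c_0^{-1}\rho^{1/(d+1)}\log(2\rho)$. By decreasing $c_0$ we can ensure that $s\ge s_0$, and that $s/\log s$ exceeds any prescribed constant multiple of $\rho^{1/(d+1)}$.

Identify the machines in $[-L,L]^d$ with $\{0,\dots,2LR\}^d$ by an affine change of variables. Put $t_0=K/2$ and fix a target $b\in\{0,1/2\}$. Following the order of Lemma 6, choose $\xi_v\in[0,\tau)$ so that
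$$\zeta_v+\omega_v\Big(t_0+\xi_v+\sum_{p\text{ before }v}\xi_pP_p(v)\Big)\equiv b\pmod1.$$
The polynomial $P=\sum_p\xi_pP_p$ has degree at most $CL\rho^{1/(d+1)}$. On the patch it is bounded by $\sqrt K\exp(CL\rho^{1/(d+1)})$. Our choice of $c_0$ gives $CL\rho^{1/(d+1)}\le m_0$, so $P$ is admissible.

Lemmas 2 and 6 now give a still image $y$, with $\|y\|\le2K^{-1/3}$, such that every machine in the patch satisfies
$$|\varphi_i(t_0)-b|_{\mathbb T}\le2\cdot100^{-L}+2/K. \tag{8}$$

*Arbitrary rates.* Take $b=1/2$, and let $L$ be the largest even integer not exceeding $\min\{\tau/16,c_0\Theta\}$. If $L=0$, use $G\ge1/4$. Otherwise (8) gives $|\varphi_i(t_0)|_{\mathbb T}\ge1/4>3L/\tau$, and Lemma 1(b) proves the first bound.

*Identical rates.* Take $b=0$. Let $L$ be the largest even integer not exceeding $c_0\Theta$, and let $k$ be the largest even integer not exceeding $(1-1/\tau)L$. If $k=0$, use $G\ge1/4$. Otherwise let $\mu$ be the largest multiple of $2\pi/K$ not exceeding $\pi/\tau$, and put
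$$B(x,t)=\sin\big(\mu(t-t_0)\big)\,D_K(t-t_0)^k\prod_{j=1}^dD_W(x_j)^L.$$
Its temporal frequencies have modulus less than $\pi/\tau+\pi k/L\le\pi$, so $B\in\mathcal V$.

Consider a spike in the box $[-L,L]^d\times[t_0-L,t_0+L]$. By (8), its time $t$ satisfies
$$|(t-t_0)/\tau|_{\mathbb T}\le2\cdot100^{-L}+2/K+2LK^{-1/3}.$$
Since $|\mu-\pi/\tau|\le2\pi/K$ and $L\le\Lambda/s_0$, we have $|B|\le C2^{-L}$ at this spike. At all other spikes during $[0,K+1]$, and at time $0$, we have $|B|\le2^{-k}$. Finally, $\|\partial_tB\|\ge\partial_tB(0,t_0)=\mu\ge1/\tau$. Lemma 1(a) gives $G\ge c\,2^k/\tau$, which proves the second bound. ∎

## References

[1] K. Adam, A. Scholefield and M. Vetterli, "Asynchrony increases efficiency: Time encoding of videos and low-rank signals," *IEEE Trans. Signal Process.*, vol. 70, 2022. arXiv:2104.14511.

[2] A. A. Lazar and L. T. Tóth, "Perfect recovery and sensitivity analysis of time encoded bandlimited signals," *IEEE Trans. Circuits Syst. I*, vol. 51, 2004.

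[3] K. Adam, A. Scholefield and M. Vetterli, "Sampling and reconstruction of bandlimited signals with multi-channel time encoding," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] K. Adam, A. Scholefield and M. Vetterli, "Encoding and decoding mixed bandlimited signals using spiking integrate-and-fire neurons," *Proc. ICASSP*, 2020.

[5] M. Pacholska, K. Adam, A. Scholefield and M. Vetterli, "Matrix recovery from bilinear and quadratic measurements," arXiv:2001.04933.

[6] K. Adam, A. Scholefield and M. Vetterli, "How asynchronous events encode video," arXiv:2206.04341.

[7] A. A. Lazar and E. A. Pnevmatikakis, "Video time encoding machines," *IEEE Trans. Neural Netw.*, vol. 22, 2011.

[8] H. Naaman, Y. Kvich and Y. C. Eldar, "Time-based sampling in shift-invariant spaces," arXiv:2611.38969.

[9] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

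[10] R. F. Bass and K. Gröchenig, "Random sampling of multivariate trigonometric polynomials," *SIAM J. Math. Anal.*, vol. 36, 2004.

[11] Y. Yomdin, "Remez-type inequality for discrete sets," *Israel J. Math.*, vol. 186, 2011.

[12] P. J. S. G. Ferreira and A. Kempf, "Superoscillations: Faster than the Nyquist rate," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[13] C. A. Rogers, "Lattice coverings of space," *Mathematika*, vol. 6, 1959.

[14] P. Borwein, T. Erdélyi and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, 1999.

[15] G. Kós, P. Ligeti and P. Sziklai, "Reconstruction of matrices from submatrices," *Math. Comp.*, vol. 78, 2009.

[16] W. Zhong and X. Zhang, "Reconstruction of hypermatrices from subhypermatrices," arXiv:2401.03906.

[17] V. Jarník, "Über die Gitterpunkte auf konvexen Kurven," *Math. Z.*, vol. 24, 1926.

[18] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in n variables," *Math. USSR-Izv.*, vol. 7, 1973.

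[19] S. Basu and A. Lerario, "Hausdorff approximations and volume of tubes of singular algebraic sets," arXiv:2104.05053.
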